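# On the cost of exact mode jumping with independently started optimisations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain can be moved between the modes of a target distribution by running local optimisations from random starting points. The probability $a_j$ that an optimisation ends in mode $j$ is unknown. It can therefore not be used in an acceptance probability, and further optimisations are needed to keep the target invariant. We ask how many.

We study a black-box model in which the optimisations are independent and identically distributed, and each reveals a mode and its unnormalised mass. The chain remembers only its current mode, can move only to modes it has just found, and must be exact whatever the masses and the $a_j$ are. Its cost is the mean number of optimisations per iteration divided by the spectral gap. If no mode has probability $w_j$ above one half, every such chain costs at least $\frac12\sum_j w_j/a_j$. Let $\Lambda_p=\sum_j (w_j/a_j)(1+\ln(1/a_j))^p$. For $p>1$ we construct a chain that costs $O(\Lambda_p)$ when $\Lambda_p$ is known up to a constant factor, and $O(\Lambda_p^{3/2})$ without any tuning. The exponent $3/2$ is the best possible in the worst case, and for $p<1$ no bound in terms of $\Lambda_p$ is possible. The guarantees extend to continuous targets whose modes are approximated within fixed factors. The algorithm also has an exact adaptive version that stores every optimisation it runs.

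*Key words:* Markov chain Monte Carlo, mode jumping proposals, local optimisation, intractable proposal, spectral gap, Good-Turing estimator, lower bounds

## 1 Introduction

Markov chain Monte Carlo (MCMC) algorithms with local proposals mix slowly when the target has well separated modes. Tjelmeland and Hegstad (2001) locate a distant mode by a local optimisation inside the Metropolis-Hastings step, and Hubin and Storvik (2018) carry this idea over to variable selection. In Tjelmeland and Eidsvik (2002) the starting points of the optimisations are drawn independently of the current state. Without a prior approximation to the target, their move uses two optimisations. One supplies the new mode and the other has to find the current one. With a prior approximation, the current state influences whether zero, one or two optimisations are run. They stress that such algorithms must be compared by computing time, for which the ordering of Peskun (1973) is no guide.

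The second optimisation is there because the attraction probabilities of the modes are unknown. Had they been known, one could use an independent proposal algorithm, whose convergence is well understood (Mengersen and Tweedie, 1996). A more recent treatment of intractable proposals is given by Kakkad and Vats (2024), who simulate Barker's acceptance decision with the two-coin algorithm of Gonçalves et al. (2017). Both approaches give exact chains. We are not aware of any result on how many optimisations an exact chain needs, or on how close these constructions come.

In the present paper we answer this question for chains that treat the optimiser as a black box and remember nothing but their current mode. Let $w_j$ be the target probability and $a_j$ the attraction probability of mode $j$. We first show that an exact chain can never leave a mode without finding it again. If no mode has probability above one half, the number of optimisations per relaxation time is therefore at least half of $\sum_j w_j/a_j$. If the mean number of optimisations does not depend on the state, this average of $1/a_j$ is replaced by the maximum.

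Our main results concern whether the average can be attained. Up to logarithmic factors in $1/a_j$ it can, provided its size is known in advance. Without that knowledge it cannot. The best possible guarantee is then its $3/2$ power, and we give an algorithm that achieves this. Neither a fixed number of optimisations nor the two-coin algorithm admits any guarantee in terms of this average.

The algorithm borrows three ideas. Resampling within a randomly truncated part of a countable set comes from the slice samplers of Walker (2007) and Kalli et al. (2011). Spreading the effort over doubling budgets is familiar from restart strategies (Luby et al., 1993). Judging what has not been seen from what has been seen once is due to Good (1953), and is applied to repeated optimisations by Finch et al. (1989). What we add is a stopping rule of the last type that preserves detailed balance, its analysis, and the matching lower bounds.

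Section 2 defines the model and gives the first lower bound. Section 3 presents the algorithm and its optimality. In Section 4 we consider adaptation and continuous targets. Section 5 compares the algorithms in two examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Mode jumping with unknown attraction probabilities

We first consider the idealised situation where the modes are completely separated and each can be sampled exactly once it is located. Only the chain of mode labels then matters. This idealisation is relaxed in Section 4.2.

### 2.1 Samplers and their cost

A *problem* consists of a non-empty set $J$ of integer labels, called modes, masses $v_j>0$ with $V=\sum_j v_j<\infty$, and attraction probabilities $a_j>0$ with sum one. The target distribution is $w_j=v_j/V$. The outputs $Y_1,Y_2,\ldots$ of the optimiser are independent with distribution $a$. Reading $Y_s$ reveals its label and its mass.

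A *sampler* is a randomised rule for one iteration. It is given the label and mass of the current mode and reads outputs one at a time. It stops after $N\ge0$ outputs and returns either the current mode or one of $Y_1,\ldots,Y_N$. The rule may have tuning parameters, but it is not told $J$, $V$ or $a$. Each iteration uses new outputs. We write $\Pr_j$ and $\mathrm E_j$ for an iteration started in $j$, and $P(j,k)$ for the transition matrix. The sampler is *exact* if, in every problem, $N$ is almost surely finite and $w$ is invariant for $P$. Reversibility is not required.

For an exact sampler and a problem with at least two modes, the mean number of optimisations and the spectral gap are

$$
c=\sum_j w_j\,\mathrm E_jN,\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_w(f)},\qquad\text{where}\quad \mathcal E(f)=\frac12\sum_{j,k}w_jP(j,k)(f_j-f_k)^2 ,
$$

and the infimum is over non-constant $f\in L^2(w)$. The *cost* of the sampler is

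$$
R=c/\gamma, \tag{1}
$$

with $R=\infty$ if $\gamma=0$. For a reversible chain the largest integrated autocorrelation time is $2/\gamma-1$, so $R$ measures the number of optimisations per effectively independent draw. Taking $f$ to be the indicator of mode $j$ gives

$$
\gamma\le\frac{1-P(j,j)}{1-w_j}, \tag{2}
$$

and in particular $\gamma\le2$. Our lower bounds use the gap only through (2). They are thus statements about the time spent trapped in one mode, which is an obstacle for non-reversible chains as well.

The difficulty of a problem will be measured by

$$
\Lambda_p=\sum_j w_j\,\psi_p(1/a_j),\qquad\text{where}\quad \psi_p(t)=t(1+\ln t)^p \text{ and } p\ge0. \tag{3}
$$

Thus $\Lambda_0=\sum_j w_j/a_j$ is the mean number of optimisations needed to find a mode drawn from the target. One has $1\le\Lambda_0\le\Lambda_p\le\Lambda_0\sup_j(1+\ln(1/a_j))^p$. Throughout, $C_p$ denotes a finite constant that depends only on $p$ and may change from line to line.

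### 2.2 Finding the current mode again

The following lemma shows that the backward optimisation of Tjelmeland and Eidsvik (2002) cannot be avoided.

**Lemma 1** *An exact sampler started in $j$ almost surely returns $j$ unless $j$ is among $Y_1,\ldots,Y_N$.*

**Theorem 1** *For every exact sampler and every problem with at least two modes, $\mathrm E_jN\ge\gamma(1-w_j)/a_j$ for all $j$. Consequently:*

*(a) The cost satisfies*

$$
R\ \ge\ \sum_j\frac{w_j(1-w_j)}{a_j}\ \ge\ \Big(\sum_j\sqrt{w_j(1-w_j)}\Big)^2 . \tag{4}
$$

*In particular, $R\ge\Lambda_0/2$ if all $w_j\le1/2$.*

*(b) If $\mathrm E_jN$ is the same for all $j$, then $R\ge\sup_j(1-w_j)/a_j$.*

The proofs are in Appendix A. The last expression in (4) does not involve $a$, so no distribution for the starting points can bring the cost below it. One should also note that $\Lambda_0$ is smallest when $a_j\propto\sqrt{w_j}$, and not when $a=w$. This is the square-root rule for searching with replacement, see Press (2009).

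Part (b) shows why the number of optimisations should depend on the state. If it does not, a single mode of negligible mass can make the cost arbitrarily large.

## 3 A sequential mode jumping algorithm

### 3.1 The algorithm

Lemma 1 suggests optimising until the current mode turns up. But the flow out of a mode equals the flow into it. A long search from a heavy mode is therefore wasted if the other modes seldom look that far. The decision to continue should depend on the mass of the current mode, and on how much other mass appears to be equally hard to find.

Fix $p>1$ and an integer $L\ge1$, which acts as a guess of $\Lambda_p$. For levels $\ell=0,1,\ldots$ set

$$
t_\ell=2^\ell L,\qquad \rho_\ell=2^{-\ell}(\ell+1)^{-p},\qquad S_\ell=\{Y_1,\ldots,Y_{t_\ell}\},
$$

and let $S_{-1}=\emptyset$. Let $V_\ell$ be the total mass of the modes in $S_\ell$. Let $U_\ell$ be the total mass of those that occur exactly once among the first $t_\ell$ outputs. Define

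$$
\kappa_\ell(j)=\min\Big\{1,\ \rho_\ell\,\frac{V_\ell+v_j}{U_\ell+v_j}\Big\}\quad\text{for } j\notin S_\ell, \tag{5}
$$

$$
\theta_\ell(k)=\frac{\rho_\ell}{4}+\frac12\,I(k\notin S_{\ell-1})\min_{0\le s<\ell}\kappa_s(k)\quad\text{for } k\in S_\ell, \tag{6}
$$

where an empty minimum equals one. One iteration from mode $j$ is as follows.

1. Choose a *blind move* of level $\ell$ with probability $\rho_\ell/4$, for $\ell=0,1,\ldots$, or a *search* with probability $1/2$. With the remaining probability, return $j$.
2. In a blind move of level $\ell$, read $t_\ell$ outputs. In a search, draw $u$ uniformly on $[0,1]$, read the outputs level by level, and stop at the first $\ell$ for which $j\in S_\ell$ or $u>\kappa_\ell(j)$.
3. Let $\ell$ be the level reached. If $j\notin S_\ell$, return $j$. Otherwise return $k\in S_\ell$ with probability proportional to $v_k\theta_\ell(k)$.

Every quantity used can be computed from $v_j$ and the outputs already read.

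**Theorem 2** *For every $p>1$ and every integer $L\ge1$, the sampler above is exact and reversible. In every problem with at least two modes and $\Lambda_p<\infty$,*

$$
\frac1\gamma\le C_p\Big(1+\frac{\Lambda_p}{L}\Big),\qquad c\le C_p\big(L+\sqrt{L\Lambda_1}\big), \tag{7}
$$

*and hence*

$$
R\le C_p\max\big\{L,\ \Lambda_p^{3/2}/\sqrt L\big\}. \tag{8}
$$

The proof is in Appendix B. If $L$ is within a constant factor of $\Lambda_p$, the gap is bounded away from zero and $R=O(\Lambda_p)$. When no $w_j$ exceeds $1/2$, this matches Theorem 1(a) except for the logarithms in (3). With $L=1$ nothing is tuned, and $R=O(\Lambda_p^{3/2})$. Neither bound depends on the number of modes.

### 3.2 Optimality

One might suspect that the exponent $3/2$ and the logarithms are defects of this particular algorithm. They are not. For a given sampler, let $R_p^*(x)$ be the supremum of $R$ over all problems with at least two modes and $\Lambda_p\le x$.

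**Theorem 3** *The following holds for every exact sampler.*

*(a) Let $p\ge1$. There is a constant $C_p$, not depending on the sampler, such that for all $L\ge C_p$ and $x\ge C_pL$,*

$$
R_p^*(L)\,R_p^*(x)\ \ge\ \frac{L^{1/2}x^{3/2}}{C_p(\ln x)^{2p}} . \tag{9}
$$

*In particular, no exact sampler has $R=O(\Lambda_p^{\beta})$ uniformly over all problems for any $\beta<3/2$.*

*(b) Let $0\le p<1$. Then $R_p^*(6)=\infty$.*

The proof is in Appendix C. By (8), our sampler has $R_p^*(L)R_p^*(x)\le C_pL^{1/2}x^{3/2}$ for $x\ge L$. Up to the logarithm in (9), it therefore attains the best possible trade-off between the cost when the guess $L$ is adequate and the cost when it is too small. Part (b) shows that the power of the logarithm in (3) cannot be taken below one, even for a sampler that is told a bound on $\Lambda_p$.

The reason for the exponent can be seen by ignoring logarithms and considering a sampler that normally runs a few optimisations per iteration. Suppose one heavy mode attracts all but a fraction $1/t$ of the optimisations. If the only other mode has mass $1/t$, the problem is easy. The sampler must then be prepared to run about $t$ optimisations when it is in the light mode.

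Now replace this mode by $\sqrt t$ light modes of the same mass, and add one hidden heavy mode. Then $\Lambda_0$ is of order $t$. For the first $t$ or so optimisations the two problems look the same. The light modes therefore contribute about $\sqrt t$ optimisations per iteration, while the chain needs about $t$ iterations to leave the visible heavy mode. The product is $t^{3/2}$.

## 4 Two extensions

### 4.1 An adaptive chain

Tjelmeland and Eidsvik (2002) observe that adapting to all optimisation results destroys the Markov property, because the state decides which optimisations are run. They therefore adapt only to optimisations that would have been run from any state. Pompe et al. (2020) allow adaptation to the history of the chain and prove ergodicity asymptotically.

Our sampler permits another solution, since it is reversible conditionally on the whole sequence $Y=(Y_1,Y_2,\ldots)$. Use the same sequence in every iteration, always reading from its beginning, and run optimisation number $s$ only when $Y_s$ is first required. This is retrospective sampling in the sense of Papaspiliopoulos and Roberts (2008).

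**Proposition 1** *Let $p>1$ and consider a problem with at least two modes and $\Lambda_p<\infty$. Given $Y$, the adaptive chain is a time-homogeneous Markov chain, reversible with respect to $w$. Its gap $\gamma_Y$ satisfies $\mathrm E(1/\gamma_Y)\le C_p(1+\Lambda_p/L)$. If the initial mode is drawn from $w$ independently of $Y$, then the mode at every iteration has distribution $w$, and the expected total number of optimisations in $T$ iterations is $o(T)$.*

The state now triggers optimisations and all results are kept. What matters is that the transition rule depends on $Y$, but not on how much of $Y$ has been generated so far. There is no conflict with Theorem 1, since this chain has unbounded memory.

### 4.2 Continuous target distributions

Let $\pi$ be a density on $\Re^n$ proportional to $h>0$. Suppose that a deterministic optimiser has countably many possible outputs $\mu_j$, and let $B_j$ be the set of starting points that lead to $\mu_j$. We assume that there are at least two such sets, that they form a measurable partition of $\Re^n$, and that a random starting point falls in $B_j$ with probability $a_j>0$. Let $q_j$ be a positive density fitted at $\mu_j$, for example a t-density based on the Hessian. Put $v_j=h(\mu_j)/q_j(\mu_j)$, assume $\sum_jv_j<\infty$, and define

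$$
\omega(x)=\frac{h(x)}{v_jq_j(x)}\quad\text{for } x\in B_j .
$$

From $x\in B_j$, run the sampler of Section 3.1 to obtain a label $k$, possibly equal to $j$. Draw $y$ from $q_k$ and run one optimisation from $y$. Reject if $y\notin B_k$, and otherwise accept with probability $\min\{1,\omega(y)/\omega(x)\}$.

**Proposition 2** *This chain is reversible with respect to $\pi$. Suppose that, for some $b\ge1$, one has $\omega\le b$ and $\int_{B_j}h\ge v_j/b$ for all $j$. Then its spectral gap is at least $\gamma/b^4$, and its stationary mean number of optimisations per iteration is at most $b^2c+1$. Here $\gamma$ and $c$ refer to the discrete problem $(J,v,a)$.*

Both propositions are proved in Appendix D.

## 5 Examples

We compare with two existing constructions. The idealised *two-optimisation move* of Tjelmeland and Eidsvik (2002) reads two outputs. If one is the current mode $j$ and the other is $k$, it moves to $k$ with probability $\min\{1,v_k/v_j\}$.

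The *two-coin sampler* proposes $k=Y_1$. If $k\ne j$, it accepts with Barker's probability $w_ka_j/(w_ka_j+w_ja_k)$, and each coin toss costs one optimisation. The mean number of tosses is $(w_j+w_k)/(w_ka_j+w_ja_k)$ (Gonçalves et al., 2017). Pairing the terms $(j,k)$ and $(k,j)$ gives

$$
c=1+\sum_{j\ne k}\frac{w_ja_k(w_j+w_k)}{w_ka_j+w_ja_k}=1+\sum_{j<k}(w_j+w_k)=|J| . \tag{10}
$$

Thus this sampler spends on average one optimisation per mode in every iteration, however light the modes are.

### 5.1 Modes of equal mass

Let there be $K\ge2$ modes with $w_j=1/K$. By (4), every exact sampler has $R\ge K-1$, whatever the attraction probabilities. If also $a_j=1/K$, the two-optimisation move has $P(j,k)=2/K^2$ for $k\ne j$. Then $\gamma=2/K$ and $R=K$, so this move is essentially optimal. A single optimisation happens to give an exact draw from the target here, and the whole cost is caused by not knowing this.

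### 5.2 Many light modes

Let $w_j\propto j^{-4}$ and $a_j\propto j^{-2}$ for $j=1,\ldots,K$, with $K\ge2$. Then $\Lambda_2$ is bounded uniformly in $K$. Table 1 gives the resulting costs. With infinitely many modes the first two are infinite, while the third remains finite.

| Sampler | Cost $R$ | Follows from |
|---|---|---|
| Any exact sampler with a fixed number of optimisations | at least $K^2/2$ | Theorem 1(b) |
| Two-coin sampler | at least $K/2$ | (10) and $\gamma\le2$ |
| Section 3.1 with $L=1$, $p=2$ | bounded in $K$ | Theorem 2 |

Table 1: Costs in the example with many light modes.

## 6 Closing remarks

When the attraction probabilities are unknown, the cost of exact mode jumping is governed by the time it takes to find the current mode again. With a fixed number of optimisations one pays for the mode that is hardest to find. A sequential rule pays essentially the target average if its size is known, and in the worst case the $3/2$ power of that average if it is not. Nothing in Sections 2 and 3 uses that the draws come from an optimiser. The results therefore apply to any independent proposal on a countable set that can be sampled but not evaluated.

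The lower bounds belong to the model of Section 2.1. They do not cover starting points that depend on the state, as in Tjelmeland and Hegstad (2001), methods that use the geometry of the attraction areas, or chains that carry auxiliary variables between iterations. Within the model, we have not decided whether a bound in terms of $\Lambda_1$ exists, and a logarithmic factor separates (8) from (9). We have not tried to optimise the constants.

## Appendix A

Here we prove Lemma 1 and Theorem 1. Fix a mode $j$. If $J=\{j\}$, the lemma is trivial. Otherwise let $a'$ be $a$ conditioned on $J\setminus\{j\}$. Let $\mathrm E'$ refer to the problem in which $j$ is deleted and the attraction probabilities are $a'$. For $\varepsilon\in(0,1)$, let $P_\varepsilon$ be the transition matrix in the problem with modes $J$, masses $v$ and attraction probabilities $(1-\varepsilon)a'+\varepsilon\delta_j$.

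From $k\ne j$ the sampler can return $j$ only after reading it. The probability that it stops without reading $j$ is $\mathrm E_k'(1-\varepsilon)^N$. Since $N$ is almost surely finite in the reduced problem,

$$
P_\varepsilon(k,j)\le1-\mathrm E_k'(1-\varepsilon)^N\to0\quad\text{as }\varepsilon\to0 .
$$

Invariance and dominated convergence then give

$$
v_j\big(1-P_\varepsilon(j,j)\big)=\sum_{k\ne j}v_kP_\varepsilon(k,j)\to0 .
$$

Let $y=(y_1,\ldots,y_s)$ be a sequence in $J\setminus\{j\}$. Let $\lambda(y)$ be the probability that the sampler, started in $j$ and supplied with these outputs, stops after exactly $s$ of them and leaves $j$. This number does not depend on the attraction probabilities, and

$$
1-P_\varepsilon(j,j)\ge\lambda(y)(1-\varepsilon)^s\prod_{r=1}^s a'_{y_r}.
$$

Letting $\varepsilon\to0$ gives $\lambda(y)=0$. There are countably many $y$, so Lemma 1 follows.

The event $\{N\ge s\}$ is independent of $Y_s$. By Lemma 1,

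$$
1-P(j,j)\le\sum_{s\ge1}\Pr\nolimits_j(N\ge s,\,Y_s=j)=a_j\,\mathrm E_jN .
$$

With (2) this gives $\mathrm E_jN\ge\gamma(1-w_j)/a_j$, and (b) is immediate. Averaging with respect to $w$ gives the first inequality in (4). The second is the Cauchy-Schwarz inequality with $\sum_ja_j=1$. ∎

## Appendix B

Here we prove Theorem 2. A search stops at the latest when the current mode is found, so $N$ is almost surely finite.

*Reversibility.* Condition on $Y$ and let $P_Y$ be the resulting transition matrix, so that $P=\mathrm EP_Y$. Let $j\in S_\ell$. A search from $j$ ends at level $\ell$ exactly when $j\notin S_{\ell-1}$ and $u\le\kappa_s(j)$ for all $s<\ell$. Hence $\theta_\ell(j)$ is the conditional probability of reaching step 3 at level $\ell$. For $j\ne k$ it follows that

$$
w_jP_Y(j,k)=\sum_{\ell:\ j,k\in S_\ell}\frac{w_j\theta_\ell(j)\,w_k\theta_\ell(k)}{\sum_{i\in S_\ell}w_i\theta_\ell(i)} .
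$$

This is symmetric, so $P_Y$ and $P$ are reversible. The matrix $w_jP_Y(j,k)$ is a sum of positive semi-definite matrices of rank one and a non-negative diagonal matrix. Therefore $\gamma\le1$. The Dirichlet form of $P_Y$ is

$$
\mathcal E_Y(f)=\sum_{\ell\ge0}\ \min_{z\in\Re}\sum_{j\in S_\ell}w_j\theta_\ell(j)(f_j-z)^2 . \tag{11}
$$

*The mass that is hard to find.* Let $M_\ell$ be the $w$-probability of the modes that occur at most once among the first $t_\ell$ outputs. Thus $M_\ell=(U_\ell+V-V_\ell)/V$. Put $M_{-1}=1$ and

$$
D=\max\Big\{1,\ \sup_{\ell\ge0}M_\ell/\rho_\ell\Big\}.
$$

Let $\tau_j$ be the time of the second occurrence of $j$. Mode $j$ contributes to $M_\ell$ only if $\tau_j>2^\ell L$, and then $1/\rho_\ell\le(\tau_j/L)(1+\log_2\tau_j)^p$. Hence

$$
D\le1+\frac1L\sum_jw_j\tau_j(1+\log_2\tau_j)^p .
$$

Since $\log_2y\le y$, we have $1+\log_2\tau_j\le(1+\log_2(1/a_j))(1+a_j\tau_j)$. Moreover, $\tau_j$ is a sum of two independent geometric variables, so $a_j\tau_j$ is stochastically smaller than $2$ plus a $\Gamma(2,1)$ variable. It follows that $\mathrm E[\tau_j(1+\log_2\tau_j)^p]\le C_p\psi_p(1/a_j)$ and

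$$
\mathrm ED\le1+C_p\Lambda_p/L . \tag{12}
$$

*The gap.* Let $j\notin S_s$. As $U_s\le V_s$, the ratio $(U_s+y)/(V_s+y)$ is non-decreasing in $y\ge0$. As $v_j\le V-V_s$, we get $(U_s+v_j)/(V_s+v_j)\le M_s$. Thus

$$
\kappa_s(j)\ge1/D . \tag{13}
$$

Put $\delta=2^{-p-4}/D$. For $\ell\ge1$ we have $\rho_\ell\ge2^{-p-1}\rho_{\ell-1}\ge8\delta M_{\ell-1}$, and also $\rho_0=1\ge8\delta M_{-1}$. Hence

$$
\theta_\ell(k)\ge\rho_\ell/4\ge2\delta M_{\ell-1}\quad\text{for all }\ell\ge0,\ k\in S_\ell . \tag{14}
$$

Let $\ell^*$ be the first level with $w(S_\ell)\ge1/2$. Write $H=S_{\ell^*}$, and let $\bar f$ be the mean of $f$ under $w$ conditioned on $H$. Since $M_{\ell^*-1}\ge1/2$, (14) shows that term $\ell^*$ in (11) is at least $\delta\sum_{j\in H}w_j(f_j-\bar f)^2$.

For $\ell>\ell^*$, let $F_\ell=S_\ell\setminus S_{\ell-1}$. Then $M_{\ell-1}\ge w(F_\ell)$, so $\theta_\ell\ge2\delta w(F_\ell)$ on $H$. By (6) and (13), $\theta_\ell\ge1/(2D)\ge\delta$ on $F_\ell$. Furthermore, $\sum_{k\in H}w_k(f_k-z)^2\ge\frac12(\bar f-z)^2$ for every $z$. Therefore

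$$
\sum_{j\in S_\ell}w_j\theta_\ell(j)(f_j-z)^2\ \ge\ \delta\sum_{j\in F_\ell}w_j\big[(f_j-z)^2+(z-\bar f)^2\big]\ \ge\ \frac\delta2\sum_{j\in F_\ell}w_j(f_j-\bar f)^2 .
$$

Almost surely, $H$ and the sets $F_\ell$ with $\ell>\ell^*$ partition $J$. Summing gives $\mathcal E_Y(f)\ge(\delta/2)\mathrm{Var}_w(f)$, that is,

$$
\gamma_Y\ge2^{-p-5}/D . \tag{15}
$$

Taking expectations and using Jensen's inequality, $\gamma\ge2^{-p-5}/\mathrm ED$. With (12) this is the first bound in (7).

*The number of optimisations.* Let $\zeta=\sum_{\ell\ge0}(\ell+1)^{-p}$, so that $\sum_\ell\rho_\ell t_\ell=\zeta L$. The blind moves contribute $\zeta L/4$ to $c$. A search reads $L$ outputs, and $t_\ell$ more if it continues past level $\ell$. Thus $c\le\zeta L/4+(L+A)/2$, where

$$
A=\sum_\ell\sum_jt_\ell\,w_j\,\mathrm E\big[I(j\notin S_\ell)\kappa_\ell(j)\big].
$$

The Cauchy-Schwarz inequality gives $A^2\le A_1A_2$, with

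$$
A_1=\sum_\ell\sum_j\frac{w_j}{a_j}(1-a_j)^{t_\ell},\qquad A_2=\sum_\ell t_\ell^2\sum_ja_jw_j\,\mathrm E\big[I(j\notin S_\ell)\kappa_\ell(j)^2\big].
$$

For $0<a\le1$ we have $\sum_\ell e^{-a2^\ell}\le2+\log_2(1/a)\le2(1+\ln(1/a))$. Hence $A_1\le2\Lambda_1$.

To bound $A_2$, note that $V_\ell+v_j\le V$ for $j\notin S_\ell$. Then (5) gives

$$
w_j\kappa_\ell(j)^2\le w_j\kappa_\ell(j)\le\rho_\ell\,\frac{v_j}{U_\ell+v_j}. \tag{16}
$$

Consider the first $t_\ell+1$ outputs. If $Y_s$ occurs exactly once among them, let $Z_s$ be its share of the total mass of all modes that do so. Otherwise let $Z_s=0$. The $Z_s$ are exchangeable and their sum is at most one. Hence

$$
\sum_ja_j\,\mathrm E\Big[I(j\notin S_\ell)\frac{v_j}{U_\ell+v_j}\Big]=\mathrm EZ_{t_\ell+1}\le\frac1{t_\ell+1}. \tag{17}
$$

By (16) and (17), $A_2\le\sum_\ell\rho_\ell t_\ell=\zeta L$. Thus $A\le\sqrt{2\zeta L\Lambda_1}$, which proves the second bound in (7).

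Finally, put $y=\Lambda_p/L$. As $\Lambda_1\le\Lambda_p$, (7) gives $R\le C_pL(1+\sqrt y)(1+y)$, and (8) follows. ∎

## Appendix C

Here we prove Theorem 3. We write $\psi$ for $\psi_p$.

*Part (a).* Let $t\ge2$, let $K\ge1$ be an integer and let $0<\varepsilon\le1/K$. We consider $K+1$ problems. All of them contain a mode $0$ with $v_0=1$ and $a_0=1-1/t$.

- Problem $\mathcal A_i$, for $i=1,\ldots,K$, has one further mode $i$, with $v_i=\varepsilon$ and $a_i=1/t$.
- Problem $\mathcal B$ has further modes $1,\ldots,K$, with $v_i=\varepsilon$ and $a_i=1/(2Kt)$, and a mode $K+1$ with mass $1$ and attraction probability $1/(2t)$.

For $j=0,\ldots,K$, let $r_j(s)$ be the probability that the sampler, started in $j$, asks for output number $s$ when the first $s-1$ outputs are all $0$. Put

$$
n_j=\sum_{s\ge1}(1-1/t)^{s-1}r_j(s)\le t .
$$

This number is the same in all of the problems that contain $j$. In each of them $\mathrm E_jN\ge n_j$, and the probability of reading an output other than $0$ is $n_j/t$. If some $n_j$ vanishes, then by Lemma 1 and (2) one of the problems has $\gamma=0$. As all costs are positive by Theorem 1, (18) below is then trivial. We therefore assume that all $n_j>0$.

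In $\mathcal A_i$ we have $w_0\ge1/2$, so $c\ge n_0/2$. By Lemma 1, mode $i$ is left with probability at most $n_i/t$, and (2) gives $\gamma\le2n_i/t$. Hence $R(\mathcal A_i)\ge tn_0/(4n_i)$.

In $\mathcal B$ we have $2\le V\le3$, so $c\ge(\varepsilon/3)\sum_{i=1}^Kn_i$ and $w_0\le1/2$. Mode $0$ can be left only after another mode has been read, so (2) gives $\gamma\le2n_0/t$. Hence $R(\mathcal B)\ge\varepsilon t\sum_{i=1}^Kn_i/(6n_0)$. For the index $i\ge1$ with the smallest $n_i$,

$$
R(\mathcal A_i)\,R(\mathcal B)\ge K\varepsilon t^2/24 . \tag{18}
$$

Now let $L\ge2\psi(2)$ and take any $t$ with $\psi(t)\ge L$, which implies $t\ge2$. Set

$$
\varepsilon=\frac{L}{2\psi(t)},\qquad K=\Big\lfloor\sqrt{\psi(t)/L}\Big\rfloor .
$$

Then $K\ge1$, $K\varepsilon\le1/2$ and $\Lambda_p(\mathcal A_i)\le\psi(2)+\varepsilon\psi(t)\le L$. Since $K\le\psi(t)^{1/2}\le t^{(1+p)/2}$, we have $\psi(2Kt)\le C_pK\psi(t)$. Together with $K^2\varepsilon\le1/2$ this gives

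$$
\Lambda_p(\mathcal B)\le\psi(2)+\psi(2t)+K\varepsilon\,\psi(2Kt)\le C'\psi(t),
$$

where $C'\ge1$ depends only on $p$. Given $x\ge C'L$, choose $t$ so that $C'\psi(t)=x$. By (18) and $K\ge\frac12\sqrt{\psi(t)/L}$,

$$
R_p^*(L)R_p^*(x)\ge\frac{L^{1/2}\,t^2}{96\,\psi(t)^{1/2}}=\frac{L^{1/2}\psi(t)^{3/2}}{96(1+\ln t)^{2p}} .
$$

As $t\le x$, this proves (9). The last statement in (a) follows by fixing $L$ and letting $x\to\infty$.

*Part (b).* Suppose that $R_0=R_p^*(6)<\infty$. All problems below have $\Lambda_p\le6$, $V\le2$ and a mode $0$ with $v_0=1$. Let $\eta$ be the probability that the sampler reads at least one output when started in this mode. Then $\eta>0$, since otherwise $\gamma=0$. From $c\ge\eta/2$, $\gamma\le2$ and $c\le R_0\gamma$, all these problems satisfy

$$
\gamma\ge\gamma_0:=\frac{\eta}{2R_0},\qquad \sum_jv_j\,\mathrm E_jN=Vc\le4R_0 . \tag{19}
$$

Let $m$ be a large even integer. For $i=1,\ldots,m$ set

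$$
T_i=m^{4i},\qquad \lambda=(1+\ln(mT_m))^p,\qquad v_i=\frac1{mT_i\lambda}.
$$

Since $p<1$, we have $\lambda=O((m\ln m)^p)=o(m)$.

For $A\subseteq\{1,\ldots,m\}$ with $1\in A$, let problem $[A]$ have modes $\{0\}\cup A$, with $a_k=1/T_k$ for $k\in A$. For $i\in\{1,\ldots,m\}\setminus A$, let problem $[A,i]$ have in addition mode $i$, with $a_i=1/(mT_i)$. In all cases mode $0$ takes the remaining attraction probability, which exceeds $1/2$. Each $k\in A$ contributes at most $1/m$ to $\Lambda_p$, and the additional mode at most $1$. Hence $\Lambda_p\le\psi(2)+2\le6$, as required.

Fix $A$ and $i\notin A$. Let $Q_0$, $Q_1$ and $Q_2$ denote the measure $\sum_{j\in\{0\}\cup A}v_j\Pr_j$ in the problems $[A]$, $[A,i]$ and $[A\cup\{i\}]$, respectively. Their output distributions differ only in the probabilities of $0$ and $i$. This gives two comparisons.

- A finite output sequence without $i$ is no more likely in $[A,i]$ than in $[A]$.
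- For a sequence of length $T_i$ that contains $i$, the probability in $[A,i]$ is at most $m^{-1}(1+2/T_i)^{T_i}\le e^2/m$ times that in $[A\cup\{i\}]$.

By invariance, (2) and (19),

$$
Q_1(\text{return } i)=v_i\big(1-P(i,i)\big)\ge\gamma_0v_i/2 ,
$$

where $P$ refers to $[A,i]$. Invariance also gives $Q_2(\text{return } i)\le v_i$. Let $\sigma$ be the time of the first output equal to $i$. Returning $i$ requires $\sigma\le N$, so it implies one of the four events in the following display. The two comparisons bound the first three, and Markov's inequality with (19) bounds the last:

$$
\begin{aligned}
Q_1(N\le T_i,\ \text{return } i)&\le e^2v_i/m,\\
Q_1(\sigma\le T_i<N)&\le(e^2/m)\,Q_2(N>T_i),\\
Q_1\big(T_i<\sigma\le\min\{N,m^3T_i\}\big)&\le\frac1{mT_i}\sum_{T_i<s\le m^3T_i}Q_0(N\ge s),\\
Q_1(N>m^3T_i)&\le\frac{4R_0}{m^3T_i}=\frac{4R_0\lambda}{m^2}\,v_i .
\end{aligned}
$$

For large $m$ the first and last bounds add up to at most $\gamma_0v_i/4$, uniformly in $A$ and $i$. The other two then add up to at least $\gamma_0v_i/4$. Multiplying by $mT_i$,

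$$
\frac{\gamma_0}{4\lambda}\le e^2T_i\,Q_2(N>T_i)+\sum_{T_i<s\le m^3T_i}Q_0(N\ge s). \tag{20}
$$

For any admissible $A$ and any $i$, define in problem $[A]$

$$
G_i(A)=\sum_{T_i/2<s\le m^3T_i}\ \sum_{j\in\{0\}\cup A}v_j\Pr\nolimits_j(N\ge s).
$$

For $i\notin A$ we have $T_iQ_2(N>T_i)\le2G_i(A\cup\{i\})$, so (20) gives

$$
G_i(A)+G_i(A\cup\{i\})\ge\frac{\gamma_0}{8e^2\lambda}.
$$

Let $A$ contain each of $2,\ldots,m$ independently with probability $1/2$. Then $\mathrm EG_i(A)\ge\gamma_0/(16e^2\lambda)$ for $i=2,\ldots,m$. On the other hand, the ranges of $s$ for different $i$ are disjoint, so (19) gives $\sum_iG_i(A)\le4R_0$ for every $A$. Hence $(m-1)\gamma_0\le64e^2R_0\lambda$ for all large even $m$. This contradicts $\lambda=o(m)$. ∎

## Appendix D

*Proof of Proposition 1.* Given $Y$, the chain has transition matrix $P_Y$, which is reversible by Appendix B. The bound on $\mathrm E(1/\gamma_Y)$ follows from (12) and (15). With the stated initial distribution, the mode at each iteration has conditional distribution $w$ given $Y$. The numbers $N_1,N_2,\ldots$ of outputs read in the successive iterations are therefore identically distributed, with mean $c<\infty$. The number of optimisations actually run is $\max_{i\le T}N_i$, and for every $r>0$,

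$$
\mathrm E\max_{i\le T}N_i\le r+T\,\mathrm E[N_1I(N_1>r)].
$$

Divide by $T$, and let first $T$ and then $r$ tend to infinity. ∎

*Proof of Proposition 2.* Put $Z_j=\int_{B_j}h$ and $Z=\sum_jZ_j$, and let $\pi_j$ be $\pi$ conditioned on $B_j$. When $x$ is drawn from $\pi$, the joint density of an accepted move from $x\in B_j$ to $y\in B_k$ is

$$
\frac VZ\,w_jP(j,k)\,q_j(x)q_k(y)\min\{\omega(x),\omega(y)\}. \tag{21}
$$

This is symmetric, which proves reversibility.

The assumptions give $v_j/b\le Z_j\le bv_j$, so $b^{-2}w_j\le\pi(B_j)\le b^2w_j$. The label of the current state is known from the iteration in which it was accepted. The mean number of optimisations is therefore at most $b^2c+1$.

Next, $\min\{\omega(x),\omega(y)\}\ge\omega(x)\omega(y)/b$, and $q_j\omega=(Z_j/v_j)\pi_j\ge\pi_j/b$ on $B_j$. Hence (21) is at least $b^{-3}(V/Z)w_jP(j,k)\pi_j(x)\pi_k(y)$. Let $f\in L^2(\pi)$ have mean $m_j$ and variance $s_j^2$ under $\pi_j$, and put $\bar m=\sum_jw_jm_j$. Using $\gamma\le1$ and $v_j\ge Z_j/b$, the Dirichlet form of $f$ is at least

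$$
\frac{V}{b^3Z}\Big[\sum_jw_js_j^2+\mathcal E(m)\Big]\ \ge\ \frac{\gamma}{b^3Z}\sum_jv_j\big[s_j^2+(m_j-\bar m)^2\big]\ \ge\ \frac\gamma{b^4}\int(f-\bar m)^2\pi\ \ge\ \frac\gamma{b^4}\mathrm{Var}_\pi(f). \qquad ∎
$$
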